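# A sharp spectral threshold for nonstationary independent subspace analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent subspace analysis (ISA) is often carried out by jointly block diagonalizing estimated matrices, and the unknown block structure is then read off with a hand-chosen cutoff. We determine how much data a spectral method needs when the sample size is proportional to the dimension. Our model has $K$ epochs, orthogonal mixing, and a fixed but unknown number $r$ of independent blocks of proportional sizes. In each epoch the block covariances are uniformly oriented and share an arbitrary bounded limiting spectrum. To epoch $k$ we attach a number $h_k$, which measures the eigenvector overlap of two independent sample covariances. If $\sum_k h_k/(1+h_k)>1$, an explicit operator built from the data and the limiting spectra has exactly $r-1$ negative outliers, and their eigenvectors are correlated with the projections onto the independent subspaces. If the sum is less than one, no fixed operator built from the sample covariances has such outliers. For Gaussian sources with narrow spectra we also bound the performance of arbitrary estimators. The main tool is an operator inequality for independently rotated matrices.

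## 1 Independent subspace analysis from few samples

An *independent subspace analysis* of a signal $X$ is a linear change of coordinates that splits $X$ into stochastically independent groups. If the signal is recorded in $K$ epochs with different covariances, such a change of coordinates makes all $K$ covariances block diagonal. Finding it from the covariances is the problem of *joint block diagonalization (JBD)*. In general ISA, neither the number of blocks nor their sizes are given.

### 1.1 Why ask for a threshold?

Theis [20] formulated general ISA, stated its uniqueness theorem, and reduced it to JBD with unknown block sizes. Estimated matrices are never exactly block diagonalizable, so his algorithm sets small entries to zero. He reports that the outcome is sensitive to the cutoff, and leaves its choice open.

Behind this lies the question of when the blocks are visible at all. If the number of samples per epoch is comparable to the dimension, the estimation error is comparable to the covariance itself, and perturbation theory does not apply. We show that in this regime a single number decides whether a spectral method can see the blocks. Above its critical value, the cutoff can be computed.

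### 1.2 Previous approaches

Multidimensional ICA goes back to Cardoso [9]. The piecewise stationary model was analyzed in [13], for known block sizes and many samples in fixed dimension. Maehara and Murota [15] find unknown blocks from the small eigenvalues of $Y\mapsto\sum_k[C_k,[C_k,Y]]$. Cai and Li [8] use the maps $Y\mapsto C_kY-Y^\top C_k$, and allow non-orthogonal mixing. These are the closest guarantees for JBD with unknown blocks. They are perturbative and take an error tolerance as input.

Sharp spectral thresholds are known for hidden vectors, for example in phase retrieval [17]. In sparse graphs, the Bethe Hessian [19, 10] counts communities down to the Kesten–Stigum threshold. Our operator is modelled on it, and its form resembles the addition of precisions in expectation consistent inference [18]. Here, however, the hidden projections have rank proportional to the dimension. The eigenvector overlaps that enter our threshold were computed in [14, 7].

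To exclude spurious eigenvalues we need a bound of the kind proved for random quantum expanders [12, 6], but for block rotations of arbitrary matrices. We prove it directly in section 2. The proof uses mixed Casimir operators, whose connection with freeness goes back to [4]. It also compares operators on polynomials of low degree, an idea used for matrix concentration in [3].

### 1.3 The threshold

Throughout, $K\ge2$ and $r\ge1$ are fixed and $n\to\infty$. Random quantities converge in probability, and *w.h.p.* means with probability tending to one. Matrices carry the Frobenius inner product, $\|\cdot\|$ is the operator norm, and $\tau=\frac1n\operatorname{tr}$.

**Definition 1.1.** *Split the coordinates of $\mathbb R^n$ into $r$ blocks of sizes $m_a$, with $m_a/n\to p_a>0$. Let $G=O(m_1)\times\dots\times O(m_r)$. In the* epoch model *we observe*
$$X_k=A\,O_k\Lambda_k^{1/2}Z_k,\qquad k=1,\dots,K,$$
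*where $A$ is an unknown orthogonal matrix and:*

1. *$Z_k$ is an $n\times T_k$ matrix with $T_k/n\to t_k\in(0,\infty)$. Its entries are i.i.d. from a fixed law with mean $0$, variance $1$ and all moments finite.*
2. *$O_k$ is Haar distributed on $G$, and all the $O_k$ and $Z_k$ are independent.*
3. *$\Lambda_k$ is deterministic, diagonal, nonnegative and uniformly bounded. In every block, the empirical law of its entries converges to the same measure $\nu_k$.*

The source blocks are independent. The common spectrum in condition 3 is the difficult case: by lemma 3.1 below, no fixed function of a single sample covariance is correlated with the blocks.

Let $C_k=X_kX_k^\top/T_k$, and let $P_1,\dots,P_r$ be the projections onto the images of the blocks under $A$. Put $\mathcal P=\operatorname{span}(P_a)$, and let $\mathcal P_0$ be its traceless part. The eigenspaces of a generic element of $\mathcal P_0$ are the independent subspaces, so $\mathcal P_0$ is the object to be estimated. The orthogonal projection onto $\mathcal P$ is
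$$\mathcal E(Y)=\sum_a\tau_a(Y)P_a,\qquad \tau_a(Y)=\operatorname{tr}(P_aY)/m_a .$$

**Definition 1.2.** *Let $C_k'$ be a second sample covariance, with the same $A,O_k,\Lambda_k$ and an independent copy of $Z_k$. Let $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$ be orthonormal eigenpairs of $C_k$ and $C_k'$. The* overlap law *of epoch $k$ is*
$$\pi_k=\lim_{n\to\infty}\frac1n\sum_{i,j}\langle v_i,v_j'\rangle^2\,\delta_{(\lambda_i,\lambda_j')} .$$
*Both of its marginals equal the limiting spectral law $\mu_k$ of $C_k$. Put*
$$h_k=\chi^2(\pi_k\,\|\,\mu_k\otimes\mu_k)\in[0,\infty],\qquad \Theta=\sum_{k=1}^K\frac{h_k}{1+h_k},$$
*where a summand with $h_k=\infty$ equals $1$.*

Here $\chi^2(\pi\|\omega)=\int(d\pi/d\omega-1)^2d\omega$, and it is infinite if the density does not exist. Lemma 3.1 shows that $\pi_k$ exists and depends only on $\nu_k$ and $t_k$. The second sample serves only to define $\pi_k$ and is never observed.

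**Theorem 1.3** (Above the threshold). *In the epoch model, suppose that $\Theta>1$. Algorithm 1 runs in polynomial time and uses only the $C_k$ and the parameters $(\nu_k,t_k)$. It constructs a self-adjoint operator $H$ on the symmetric traceless matrices, and constants $\gamma>0$ and $S<\infty$, with the following properties.*

1. *The $r-1$ smallest eigenvalues of $H$ are at most $-\gamma/(1+S)+o(1)$. All the others are at least $-o(1)$.*
2. *Every $Y$ in the span of the first $r-1$ eigenvectors satisfies*
$$\|\mathcal E(Y)\|_F^2\ge\Big(\frac1{1+S}-o(1)\Big)\|Y\|_F^2 .$$

*In particular, w.h.p. the algorithm returns the exact number of blocks, together with a space whose principal angles with $\mathcal P_0$ are all bounded away from $\pi/2$.*

None of $\Theta$, $\gamma$ and $S$ depends on the number of blocks or on their sizes.

For the converse we must say what a spectral method is. Call $f:[0,\infty)\to\mathbb R$ *admissible* for epoch $k$ if it is bounded and piecewise continuous, with finitely many jumps and none at an atom of $\mu_k$. Since $\|C_k\|$ is bounded w.h.p., polynomials may be used as well. A *matrix polynomial* is a fixed noncommutative polynomial in finitely many matrices $f(C_k)$ with admissible $f$.

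**Definition 1.4.** *An* elementary operator *on $\mathbb R^{n\times n}$ is a finite sum of maps*
$$Y\mapsto aYb,\qquad Y\mapsto aY^\top b,\qquad Y\mapsto a\,\tau(bY),$$
*where $a,b$ are matrix polynomials. A* spectral method *is a sequence of self-adjoint operators $\Phi_n$ that, for every $\varepsilon>0$, is w.h.p. within $\varepsilon$ in operator norm of some elementary operator.*

This class contains the commutator operator of [15], the normal operator of the maps in [8], and $H$ extended by zero. It also allows arbitrary fixed nonlinear shrinkage of the covariances and products across epochs.

**Theorem 1.5** (Below the threshold). *In the epoch model, suppose that $\Theta<1$, and let $\Phi_n$ be a spectral method. Its empirical eigenvalue distribution converges to a law $\sigma$. For every closed $F\subset\mathbb R$, uniformly over unit $x\in\mathcal P_0$,*
$$\|\mathbf 1_F(\Phi_n)\,x\|_F^2\le\sqrt{\frac{2\sigma(F)}{1-\Theta}}+o(1).$$

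Thus eigenvectors whose eigenvalues stay away from the support of $\sigma$ are asymptotically orthogonal to $\mathcal P_0$. The same holds for the $o(n^2)$ extreme eigenvectors at an edge where $\sigma$ has no atom.

### 1.4 Dealing with other estimators

We do not claim that every estimator fails when $\Theta<1$. The following weaker bound holds without any restriction on the method.

**Theorem 1.6.** *In the epoch model, let the $Z_k$ be Gaussian, and let $A$ be Haar distributed and independent of the sources. Suppose that all entries of $\Lambda_k$ lie in $[1-\delta,1+\delta]$ with $\delta\le\frac12$, and that $\nu_k$ has mean $1$ and variance $\beta_k$. Then every traceless estimator $\hat Y$ with $\|\hat Y\|_F=1$ satisfies*
$$\limsup_{n\to\infty}\mathbb E\|\mathcal E(\hat Y)\|_F^2\le C\,\delta^2\sum_k\beta_kt_k^2,$$
*where $C$ depends only on $p_1,\dots,p_r$.*

For identical epochs with a fixed nondegenerate spectrum of this kind, the correlation of every estimator therefore vanishes as $t\sqrt K\to0$. Section 5 shows that algorithm 1 succeeds once $t\sqrt K$ exceeds a constant, for all $K\ge3$.

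Spectral methods are equivariant under $A$, so we take $A=I$ until section 4.2.

## 2 Independently rotated matrices

In this section only $O_1,\dots,O_K$ are random. Put $V=\mathbb R^n$ and $m=\min_am_a$, and identify $\mathbb R^{n\times n}$ with $V\otimes V$. Conjugation by $O_k$ is then $U_k=O_k\otimes O_k$. It fixes $\mathcal P$ pointwise, so $U_k\mathcal E=\mathcal EU_k=\mathcal E$.

### 2.1 Contractions and derivatives

Label the factors of $V\otimes V\otimes V^{\otimes d}$ by $0,0',1,\dots,d$. For $s\in\{0',1,\dots,d\}$, let $\mathcal E_s$ be the projection $\mathcal E$ acting on factors $0$ and $s$.

**Lemma 2.1.** *Let a matrix $b$ act on factor $0$, and let $\bar b=\mathcal E(b)$ act on the same factor. For $s\ne s'$,*
$$\mathcal E_sb\,\mathcal E_s=\bar b\,\mathcal E_s,\qquad \|\mathcal E_sb\,\mathcal E_{s'}\|\le\frac{\|b\|}m,\qquad \Big\|\sum_s\mathcal E_s\Big\|\le1+\frac dm .$$

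*Proof.* The vectors $\omega_a=P_a/\sqrt{m_a}$ form an orthonormal basis of $\mathcal P$, and $\langle\omega_a,b\omega_{a'}\rangle=\delta_{aa'}\tau_a(b)$. This gives the first identity.

For the second statement only the factors $0,s,s'$ matter. A vector in the range of $\mathcal E_{s'}$ has the form $\sum_a\omega_a\otimes v_a$, with $v_a$ in factor $s$. Apply $b$ and contract with $\omega_{a'}$ in factors $0$ and $s$. The result is
$$\sum_a(m_am_{a'})^{-1/2}P_ab^\top P_{a'}v_a .$$
Its summands are orthogonal. Hence the squared norms, summed over $a'$, are at most $m^{-2}\|b\|^2\sum_a\|v_a\|^2$.

Finally, $\sum_s\mathcal E_s$ has the same norm as the block matrix $(\mathcal E_s\mathcal E_{s'})_{s,s'}$. Each row has one diagonal block of norm at most $1$ and $d$ other blocks of norm at most $1/m$. $\square$

Let $J_\alpha$ run through the matrices $(e_ie_j^\top-e_je_i^\top)/\sqrt{m_a}$ with $i<j$ in a common block $a$. They form a basis of the Lie algebra of $G$, orthonormal for an inner product that is invariant under conjugation. Direct summation gives
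$$\sum_\alpha J_\alpha^2=-I+\sum_a\frac{P_a}{m_a},\qquad \sum_\alpha J_\alpha\otimes J_\alpha=\mathcal E-\sum_a\frac{F_a}{m_a},\tag{1}$$
where $F_a(Y)=P_aY^\top P_a$. Both correction terms have norm at most $1/m$.

Let $\mathcal H_D\subset L^2(G^K;V\otimes V)$ consist of the polynomials of degree at most $D$ in the entries of $O_1,\dots,O_K$. Let $\nabla_\alpha^k$ and $\tilde\nabla_\alpha^k$ be the derivatives at $u=0$ along $O_k\mapsto e^{uJ_\alpha}O_k$ and $O_k\mapsto O_ke^{uJ_\alpha}$. Define
$$\Omega_k=-\sum_\alpha(J_\alpha\otimes I)\nabla_\alpha^k,\qquad \tilde\Omega_k=\sum_\alpha(J_\alpha\otimes I)\tilde\nabla_\alpha^k .$$
These operators preserve $\mathcal H_D$. They are self-adjoint, because each summand is a product of two commuting skew operators. Error terms below are bounds in operator norm.

**Lemma 2.2.**

*(i) We have $(1-\Omega_k)U_k=U_k(\mathcal E+\tilde\Omega_k)+O(1/m)$.*

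*(ii) The space $\mathcal H_D$ embeds isometrically into a direct sum of spaces $V\otimes V\otimes V^{\otimes d}$ with $d\le D$, so that constant operators on $V\otimes V$ act on the factors $0,0'$. Under this embedding, $\Omega_k$ is the restriction of an operator that on each summand has the form*
$$\sum_{s\in S_k}\mathcal E_s+O(D/m),$$
*with disjoint sets $S_1,\dots,S_K\subset\{1,\dots,d\}$. There is another such embedding for $\tilde\Omega_1,\dots,\tilde\Omega_K$.*

*Proof.* (i) The product rule gives
$$\nabla_\alpha^k(U_k\eta)=(J_\alpha\otimes I+I\otimes J_\alpha)U_k\eta+U_k\nabla_\alpha^k\eta .$$
By (1), the first term contributes $(1-\mathcal E+O(1/m))U_k\eta$ to $\Omega_kU_k\eta$.

For the second term, put $J_\alpha'=O_k^\top J_\alpha O_k$. Then $(J_\alpha\otimes I)U_k=U_k(J'_\alpha\otimes I)$, and the left derivative along $J_\alpha$ is the right derivative along $J_\alpha'$. The $J_\alpha'$ are again an orthonormal basis, so this term contributes $-U_k\tilde\Omega_k\eta$.

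(ii) The scalar polynomials of degree at most $D$ are spanned by the functions
$$\langle v,(O_1^{\otimes d_1}\otimes\dots\otimes O_K^{\otimes d_K})v'\rangle,\qquad \sum_kd_k\le D .$$
Left translation, $f\mapsto f(g^{-1}\,\cdot)$, acts on $v$. Hence this representation of $G^K$ is a quotient of a direct sum of tensor powers. Since $G^K$ is compact, it embeds isometrically and equivariantly into that sum.

Under the embedding, $-\nabla_\alpha^k$ becomes the sum of the actions of $J_\alpha$ on the $d_k$ factors belonging to $O_k$. Tensoring with $V\otimes V$ and using (1) gives the claim. For $\tilde\Omega_k$ use right translation, which acts on $v'$ with generators $\tilde\nabla_\alpha^k$. $\square$

### 2.2 An operator inequality

Fix $q$ and $L$. For each $k$, let $(Q_{k,i})_i$ be at most $q$ deterministic orthogonal projections with sum $I$, and let $\rho_k(i,j)\in[1/L,L]$. Define the positive operators
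$$\rho_k^0(Y)=\sum_{i,j}\rho_k(i,j)\,Q_{k,i}YQ_{k,j},\qquad \rho_k=U_k\rho_k^0U_k^\top .$$
Let $\Gamma_k$ be the compression of $\rho_k^0$ to $\mathcal P$.

**Theorem 2.3.** *Suppose that $m/\log^4n\to\infty$ and*
$$\delta_n:=\max_{k,j,a}\Big|\sum_i\rho_k(i,j)\,\tau_a(Q_{k,i})-1\Big|\to0 .$$
*Then for every $\varepsilon>0$, w.h.p.,*
$$\sum_k\rho_k^{-1}\ \succeq\ (K-1)(1-\mathcal E)+\sum_k\Gamma_k^{-1}\mathcal E-\varepsilon .$$

*Proof.* Put $\ell=\lceil\log^2n\rceil$, $D=4\ell$ and $e_n=\delta_n+D^2/m$, so that $e_n\to0$. We first prove the inequality for the quadratic form on $\mathcal H_D$, and then pass to individual values of the $O_k$.

Write $\rho_k^0=\sum_jb_j\otimes Q_{k,j}$ with $b_j=\sum_i\rho_k(i,j)Q_{k,i}$. Then $\|b_j\|\le L$ and $\|\bar b_j-I\|\le\delta_n$. For $s\in\{1,\dots,d\}$, the projection $\mathcal E_s$ commutes with operators on factor $0'$. Lemma 2.1 therefore gives
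$$\mathcal E_s\rho_k^0\mathcal E_s\preceq(1+\delta_n)\mathcal E_s,\qquad \|\mathcal E_s\rho_k^0\mathcal E_{s'}\|\le qL/m$$
for all $s'\ne s$, including $s'=0'$. Summing and using lemma 2.2(ii), we obtain on $\mathcal H_{D+2}$
$$\tilde\Omega_k\rho_k^0\tilde\Omega_k\preceq\tilde\Omega_k+O(e_n),\qquad \tilde\Omega_k\rho_k^0\mathcal E=O(e_n).\tag{2}$$

Let $\xi\in\mathcal H_D$ be a unit vector. Put $\eta=U_k^\top\xi\in\mathcal H_{D+2}$ and $\zeta=(\tilde\Omega_k+\Gamma_k^{-1}\mathcal E)\eta$. Positivity of $\rho_k^0$, then (2), and then lemma 2.2(i) give
$$\begin{aligned}
\langle\xi,\rho_k^{-1}\xi\rangle&\ge2\langle\eta,\zeta\rangle-\langle\zeta,\rho_k^0\zeta\rangle\\
&\ge\langle\eta,(\tilde\Omega_k+\Gamma_k^{-1}\mathcal E)\eta\rangle-O(e_n)\\
&\ge\langle\xi,(1-\mathcal E-\Omega_k+\Gamma_k^{-1}\mathcal E)\xi\rangle-O(e_n).
\end{aligned}$$
The sets $S_k$ in lemma 2.2(ii) are disjoint, so lemma 2.1 gives $\mathcal E+\sum_k\Omega_k\preceq1+O(D/m)$. Sum the last display over $k$ and put
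$$B=\sum_k\rho_k^{-1}-(K-1)(1-\mathcal E)-\sum_k\Gamma_k^{-1}\mathcal E .$$
We have shown that
$$\langle\xi,B\xi\rangle\ge-O(e_n)\langle\xi,\xi\rangle\qquad(\xi\in\mathcal H_D).\tag{3}$$

Now $B$ is a polynomial of degree $4$ in the $O_k$, and its norm is bounded by a constant $L'$. Put $N=L'-B\succeq0$ and $M_j=n^{-2}\,\mathbb E\operatorname{tr}N^j$. Apply (3) to $\xi=N^\ell y$, and sum over an orthonormal basis $y$ of $V\otimes V$. This gives
$$M_{2\ell+1}\le(L'+O(e_n))M_{2\ell}.$$
Jensen's inequality gives $M_{2\ell}^{1+1/(2\ell)}\le M_{2\ell+1}$, so $M_{2\ell}\le(L'+O(e_n))^{2\ell}$. By Markov's inequality,
$$\Pr\big(\lambda_{\min}(B)<-\varepsilon\big)\le n^2\Big(\frac{L'+O(e_n)}{L'+\varepsilon}\Big)^{2\ell}\to0 .\qquad\square$$

For illustration, take $r=1$, $K\ge3$ and $\rho_k=1+zR_k\otimes R_k$, where the $R_k$ are independently rotated traceless symmetric involutions. With $z=(K-1)^{-1/2}$, the theorem says that $\sum_kR_k\otimes R_k\preceq2\sqrt{K-1}+o(1)$ on traceless matrices. This is the optimal expansion constant, as in [12].

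### 2.3 Freeness over the blocks

We also need the familiar fact that independent block rotations produce freeness with amalgamation over $\mathcal P$; see [16] for this notion. It follows from the same two lemmata.

**Lemma 2.4.** *Fix $k_1,\dots,k_\ell$ with $k_i\ne k_{i+1}$. Let $a_i=O_{k_i}b_iO_{k_i}^\top$, where the $b_i$ are deterministic, uniformly bounded and satisfy $\mathcal E(b_i)=0$. If $m\to\infty$, then $\frac1n\mathbb E\|\mathcal E(a_1\cdots a_\ell)\|_F^2\to0$.*

*Proof.* Write $\approx$ for equality up to $O(1/m)$ on polynomials of bounded degree. Lemmata 2.1 and 2.2 give $\Omega_j\Omega_k\approx0$ for $j\ne k$, and $\mathcal E\Omega_k\approx0$. For $k=k_i$ they also give
$$(1-\Omega_k)(a_i\otimes I)(1-\Omega_k)\approx U_k(\mathcal E+\tilde\Omega_k)(b_i\otimes I)(\mathcal E+\tilde\Omega_k)U_k^\top\approx0 .$$
Let $\xi_i=a_i\cdots a_\ell/\sqrt n$ and $\xi_{\ell+1}=I/\sqrt n$. Every $\Omega_k$ annihilates $\xi_{\ell+1}$. If $\Omega_{k_i}\xi_{i+1}\approx0$, the display gives $\xi_i\approx\Omega_{k_i}\xi_i$, and hence $\Omega_j\xi_i\approx0$ for $j\ne k_i$. Downward induction yields $\mathcal E\xi_1\approx\mathcal E\Omega_{k_1}\xi_1\approx0$. $\square$

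## 3 The overlap Hessian — an algorithm that reaches the threshold

### 3.1 The limit of the epoch model

We use the following standard facts [1, 2, 16]. The matrices $W_k=Z_kZ_k^\top/T_k$ are bounded in norm w.h.p., with $\tau(W_k)\to1$ and $\tau(W_k^2)\to1+1/t_k$. Independent matrices of this kind are asymptotically free from each other and from any bounded family of deterministic diagonal matrices that has a joint limit.

Consequently, all mixed moments of the $P_a$ and one $C_k$ converge. This extends to admissible functions of $C_k$, by $L^2(\mu_k)$ approximation with polynomials that are uniformly bounded on an interval containing the spectrum. We keep the symbols $\tau,\mathcal E,\mathcal P_0$ for the limiting objects.

**Lemma 3.1.** *The law $\pi_k$ exists and depends only on $(\nu_k,t_k)$. In the limit, for admissible $f,g$ and $x\in\mathcal P_0$,*
$$\mathcal E\big(f(C_k)\big)=\Big(\int f\,d\mu_k\Big)I,\qquad \mathcal E\big(f(C_k)\,x\,g(C_k)\big)=\Big(\int f\otimes g\,d\pi_k\Big)x .$$

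*Proof.* Drop the index $k$. The matrix $O$ commutes with $\mathcal P$, so we may take $C=\Lambda^{1/2}W\Lambda^{1/2}$. It suffices to treat polynomials $f,g$. By condition 3 of definition 1.1,
$$\tau(x\,d)=0\qquad\text{for all }x\in\mathcal P_0\text{ and all continuous functions }d\text{ of }\Lambda.\tag{4}$$

Centering factors successively, write $f(C)$ as a function $(Rf)(\Lambda)$ plus a sum of *long terms* $d_0w_1d_1\cdots w_jd_j$ with $j\ge1$. Here the $w_i$ are centered polynomials in $W$, the $d_i$ are functions of $\Lambda$, and $d_1,\dots,d_{j-1}$ are centered. By freeness, a long term has trace zero against every element of the algebra generated by $\mathcal P$ and the functions of $\Lambda$. Together with (4), this gives $\tau(xf(C))=0$, which is the first identity.

A long term in $W$ also has trace zero against a long term in an independent copy $W'$. Hence
$$\tau\big(f(C)g(C')\big)=\int Rf\cdot Rg\,d\nu .\tag{5}$$
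So the measures in definition 1.2 have convergent moments. Their supports are bounded w.h.p., so they converge, and (5) equals $\int f\otimes g\,d\pi$.

Now let $x,y\in\mathcal P_0$, and expand $\tau(y\,f(C)\,x\,g(C))$. Products with exactly one long term vanish, as noted above. In a product of two long terms, cyclic rotation groups $x$ and $y$ into factors $dxd'$ and $d''yd'''$. These are centered by (4), so the product is alternating and centered, and its trace vanishes. What remains is
$$\tau(yx)\int Rf\cdot Rg\,d\nu .$$
Finally, $\tau(f(C)xg(C))=\tau(x\,(gf)(C))=0$. These traces determine $\mathcal E(f(C)xg(C))$. $\square$

Condition on the $Z_k$ and apply lemma 2.4. All mixed moments across epochs then converge. In the limit, the algebras $\mathcal A_k$ generated by $\mathcal P$ and the admissible functions of $C_k$ are free with respect to $\mathcal E$.

A *reduced word* of type $(k_1,\dots,k_\ell)$ is a product $a_1\cdots a_\ell$ with $a_i\in\mathcal A_{k_i}$, $\mathcal E(a_i)=0$ and $k_i\ne k_{i+1}$. Let $a,b$ be reduced words and $y\in\mathcal P$. Centering the middle factor repeatedly gives
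$$\mathcal E(a^\top yb)=\mathcal E\big(a_\ell^\top\cdots\mathcal E(a_1^\top yb_1)\cdots b_\ell\big)\tag{6}$$
if their types agree, and $\mathcal E(a^\top yb)=0$ otherwise. In the limit algebra we use the inner product $\tau(u^\top v)$, with norm $\|\cdot\|_2$.

### 3.2 The algorithm

For each $k$, partition $[0,\infty)$ into finitely many intervals $B_{k,i}$ of positive $\mu_k$-mass, whose interior endpoints are not atoms. Put
$$\kappa_k(i,j)=\frac{\pi_k(B_{k,i}\times B_{k,j})}{\mu_k(B_{k,i})\,\mu_k(B_{k,j})}-1 .$$
Regarded as a step function, $\kappa_k$ is symmetric, at least $-1$, and centered in each variable. Put
$$\bar h_k=\int\kappa_k^2\,d(\mu_k\otimes\mu_k)=\int\kappa_k\,d\pi_k,\qquad \psi(s)=\sum_k\frac{s\bar h_k}{1+s\bar h_k}.$$

Along refining partitions that generate the Borel sets, $\bar h_k$ increases to $h_k$ by martingale convergence. If $\Theta>1$, we can therefore fix partitions with $\psi(1)>1$. Let $s_0\in(0,1)$ solve $\psi(s_0)=1$, and choose any $z\in(s_0,\sqrt{s_0})$, for example $z=s_0^{3/4}$. Then
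$$z<1,\qquad \psi(z^2)<1<\psi(z).\tag{7}$$
Set $\rho_k(i,j)=1+z\kappa_k(i,j)\ge1-z$, and define
$$\gamma=\psi(z)-1,\qquad w_k=\frac{\int\rho_k^2\,d\pi_k}{(1+z\bar h_k)^2}-1,\qquad S=\frac1{1-\psi(z^2)}\sum_k\frac{w_k}{1+z^2\bar h_k}.\tag{8}$$

---
**Algorithm 1**: Overlap Hessian

**Input**: the covariances $C_k$, and the intervals, tables and constants above
**Output**: an estimate $\hat r$ of $r$ and an estimate $\hat{\mathcal P}_0$ of $\mathcal P_0$

1. Compute the spectral projections $Q_{k,i}=\mathbf 1_{B_{k,i}}(C_k)$.
2. Let $H$ be the compression to symmetric traceless matrices of
$$Y\longmapsto\sum_k\sum_{i,j}\frac{Q_{k,i}\,Y\,Q_{k,j}}{\rho_k(i,j)}-(K-1)Y .$$
3. Let $\hat{\mathcal P}_0$ be the span of the eigenvectors of $H$ with eigenvalue below $-\gamma/(2+2S)$. Put $\hat r=1+\dim\hat{\mathcal P}_0$.
---

For fixed intervals, $H$, $\gamma$ and $S$ depend continuously on the finitely many table entries. Consistent estimates of these entries can therefore be substituted without changing theorem 1.3. The spectra $\nu_k$, which determine them, can be estimated from the eigenvalues of $C_k$ alone [11].

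### 3.3 Proof of theorem 1.3

Let the tables $\rho_k$ and $\kappa_k$ act on matrices through the projections $Q_{k,i}$. Then $\rho_k=1+z\kappa_k$, and $H$ is a compression of
$$\tilde H=\sum_k\rho_k^{-1}-(K-1).$$

**At most $r-1$ negative outliers.** By lemma 3.1, $\tau_a(Q_{k,i})\to\mu_k(B_{k,i})$ for every block $a$. Since $\kappa_k$ is centered, theorem 2.3 applies conditionally on the $Z_k$. Lemma 3.1 also shows that the limit of $\Gamma_k$ acts on $\mathcal P_0$ as the scalar $1+z\bar h_k$. Moreover,
$$\sum_k\frac1{1+z\bar h_k}-(K-1)=1-\psi(z)=-\gamma .\tag{9}$$
Therefore, uniformly over traceless $Y$,
$$\langle Y,\tilde HY\rangle\ge-\gamma\|\mathcal E(Y)\|_F^2-o(1)\|Y\|_F^2 .\tag{10}$$
On traceless matrices $\mathcal E$ has rank $r-1$. Hence all but the $r-1$ smallest eigenvalues of $H$ are at least $-o(1)$.

**At least $r-1$ negative outliers.** We construct test vectors in the limit algebra. For $x\in\mathcal P_0$, define
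$$u_k^1=\frac{\rho_kx}{1+z\bar h_k}-x,\qquad u_k^{\ell+1}=z\kappa_k\sum_{j\ne k}u_j^\ell .$$
By lemma 3.1, $\mathcal E(u_k^1)=0$ and $\|u_k^1\|_2^2=w_k\|x\|_2^2$.

Diagonalizing the table $\kappa_k$ gives $\kappa_ku=\sum_s\lambda_sf_s(C_k)\,u\,f_s(C_k)$. Here the $f_s$ are centered orthonormal step functions in $L^2(\mu_k)$, and $\sum_s\lambda_s^2=\bar h_k$. By induction, $u_k^\ell$ is a sum of reduced words of length $2\ell-1$ that begin and end in $\mathcal A_k$. By (6), the $u_k^\ell$ are orthogonal to each other and to $\mathcal P$.

Let $u=\sum_{j\ne k}u_j^\ell$, and abbreviate $f_s(C_k)$ to $f_s$. By (6) and lemma 3.1,
$$\tau\big((f_suf_s)^\top f_{s'}uf_{s'}\big)=\delta_{ss'}\,\tau\big(f_s\,\mathcal E(u^\top u)\,f_s\big)=\delta_{ss'}\|u\|_2^2 .$$
With $b_k=z^2\bar h_k$, it follows that
$$\|u_k^{\ell+1}\|_2^2=b_k\sum_{j\ne k}\|u_j^\ell\|_2^2 .\tag{11}$$
The numbers $v_k=b_k/(1+b_k)$ sum to $\psi(z^2)<1$ and satisfy
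$$b_k\sum_{j\ne k}v_j=v_k-b_k\big(1-\psi(z^2)\big)\le\psi(z^2)\,v_k .\tag{12}$$
If $b_k=0$, all the $u_k^\ell$ vanish. Comparison with (12) therefore shows that the norms in (11) decay geometrically. So $\xi_k=\sum_\ell u_k^\ell$ exists in the $L^2$ completion.

Summing (11) over $\ell$ gives
$$(1+b_k)\|\xi_k\|_2^2=w_k\|x\|_2^2+b_k\sum_j\|\xi_j\|_2^2 .$$
Dividing by $1+b_k$ and summing over $k$, we find $\sum_k\|\xi_k\|_2^2=S\|x\|_2^2$.

Put $\xi(x)=x+\sum_k\xi_k$. The recursion says precisely that
$$\rho_k\Big(\frac x{1+z\bar h_k}+\sum_{j\ne k}\xi_j\Big)=\xi(x)\qquad\text{for every }k .$$
Apply $\rho_k^{-1}$, sum over $k$, and use (9). This gives $\tilde H\xi(x)=-\gamma x$. Consequently
$$\tau\big(\xi(x)^\top\tilde H\xi(x)\big)=-\gamma\|x\|_2^2,\qquad \|\xi(x)\|_2^2=(1+S)\|x\|_2^2 .$$

The map $x\mapsto\xi(x)$ is linear, and its values are symmetric and traceless. Its image is thus an $(r-1)$-dimensional space on which the Rayleigh quotient equals $-\gamma/(1+S)$.

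Truncating the series changes these quotients arbitrarily little, since $\tilde H$ is bounded. The truncated vectors are polynomials in the $P_a$ and $Q_{k,i}$. Evaluate them at finite $n$ and subtract the multiple $o(1)I$ that makes them traceless. Convergence of mixed moments and the min–max principle now give the remaining half of statement 1.

**The angles.** A unit vector $Y$ in the span of the first $r-1$ eigenvectors has $\langle Y,HY\rangle\le-\gamma/(1+S)+o(1)$. Comparison with (10) proves statement 2. $\square$

## 4 Limits to recovery

### 4.1 Proof of theorem 1.5

Fix $x\in\mathcal P_0$ with $\|x\|_2=1$ in the limit algebra. On tensor products of matrix polynomials, define $\varphi(a\otimes b)=\tau(xaxb)$. We first show that
$$|\varphi(c)|\le(1-\Theta)^{-1/2}\,\|c\|_{L^2(\tau)\otimes L^2(\tau)} .\tag{13}$$

For each $k$, choose finitely many centered admissible functions, orthonormal in $L^2(\mu_k)$, so that the polynomials occurring in $c$ lie in the span of $I$ and the reduced words in these functions. By (6) and lemma 3.1, these words together with $I$ are orthonormal.

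Let $a=f_1\cdots f_\ell$ and $b=g_1\cdots g_\ell$ be two such words of the same type $(k_1,\dots,k_\ell)$. Again by (6) and lemma 3.1,
$$\varphi(a^\top\otimes b)=\prod_{i=1}^\ell\int f_i\otimes g_i\,d\pi_{k_i}.$$
For different types the value is zero. This is an instance of the free product of completely positive maps [5].

By Bessel's inequality, the squares of the values of a given type sum to at most $\prod_ih_{k_i}$. Let $\chi$ be the sum of these products over all types, including the empty one. It is finite by the computation (12), with $h_k$ in place of $b_k$ and $\Theta$ in place of $\psi(z^2)$. The contribution $\chi_k$ of the types beginning with $k$ satisfies $\chi_k=h_k(\chi-\chi_k)$. Hence $\chi=1+\Theta\chi$, and Cauchy–Schwarz gives (13).

Next, products and adjoints of elementary operators are elementary up to $o(1)$ in norm. The trace of $Y\mapsto aYb$ is $n^2\tau(a)\tau(b)$, while the other two kinds of maps have trace $O(n)$. So the moments of the eigenvalue distribution of $\Phi_n$ converge, and $\sigma$ exists. By polynomial approximation, $g(\Phi_n)$ is a spectral method for every continuous $g$.

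Let $\Psi$ be elementary. Let $c_1$ and $c_2$ be the tensors $\sum a\otimes b$ formed from its terms of the first and second kind. The same trace computation gives
$$n^{-2}\operatorname{tr}(\Psi^\top\Psi)\to\|c_1\|^2+\|c_2\|^2 .$$
The matrix $x$ is symmetric, and $\tau(xa)\to0$ for every matrix polynomial $a$. Therefore
$$\frac{\langle x,\Psi x\rangle}{\|x\|_F^2}\to\varphi(c_1)+\varphi(c_2)\le\Big(\frac{2(\|c_1\|^2+\|c_2\|^2)}{1-\Theta}\Big)^{1/2}.$$
The convergence is uniform in $x$, since $\mathcal P_0$ has fixed dimension. Approximating $g(\Phi_n)$ by elementary operators, we obtain for unit $x$
$$\langle x,g(\Phi_n)x\rangle\le\Big(\frac{2\int g^2d\sigma}{1-\Theta}\Big)^{1/2}+o(1).$$
Finally, let bounded continuous functions $g$ decrease to $\mathbf 1_F$. $\square$

### 4.2 Proof of theorem 1.6

We use concentration of Haar measure [1, section 4.4]. If $f$ is $L$-Lipschitz on $SO(d)$ in the Frobenius norm, then
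$$\log\mathbb Ee^{s(f-\mathbb Ef)}\le Cs^2L^2/d\tag{14}$$
with a universal constant $C$. The functions below are unchanged when a column changes sign, so (14) holds for them on $O(d)$ as well.

The mutual information $\mathcal I$ between $A$ and the data is at most the average relative entropy of the data given $A$ with respect to any fixed law. Take the standard Gaussian law. By rotation invariance we may set $A=I$, and the relative entropy is then a sum over epochs and blocks.

Consider one epoch $k$ and one block of size $d$. Let $\Delta$ be the corresponding block of $\Lambda_k-I$. Relative entropy is at most $\log(1+\chi^2)$, and a Gaussian integral gives
$$1+\chi^2=\mathbb E_O\det(I-\Delta O\Delta O^\top)^{-T_k/2}=\mathbb E_O\,e^{T_kf(O)/2},\qquad f(O)=\sum_{j\ge1}\frac{\operatorname{tr}(\Delta O\Delta O^\top)^j}{j}.$$
Since $\operatorname{tr}\Delta=o(d)$, lemma 2.4 with a single block shows that each trace has expectation $o(d)$. Each trace is also bounded by $d\,4^{-j}$, so $\mathbb Ef=o(d)$. The Lipschitz constant of $f$ is at most
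$$\sum_{j\ge1}2\delta^{2j-1}\|\Delta\|_F\le3\delta\|\Delta\|_F,$$
and $\|\Delta\|_F^2/d\to\beta_k$. Applying (14) and summing, we get
$$\mathcal I\le Cr\,\delta^2\sum_k\beta_kT_k^2+o(n^2).\tag{15}$$

Now let $x$ be a traceless diagonal matrix that is constant on the blocks and has $\|x\|_F=1$. Then $\|x\|\le m^{-1/2}$. For a fixed unit $Y$, the function $A\mapsto\langle Y,AxA^\top\rangle$ is centered and $2m^{-1/2}$-Lipschitz. By (14), there is a universal $c>0$ with
$$\mathbb E\exp\big(c\,nm\,\langle Y,AxA^\top\rangle^2\big)\le2 .$$
Apply the variational formula for relative entropy to the joint law of $(A,\hat Y)$ and the product of its marginals. It gives
$$\mathbb E\langle\hat Y,AxA^\top\rangle^2\le\frac{\mathcal I+\log2}{c\,nm}.$$
Sum over an orthonormal basis of the $r-1$ directions $x$, and insert (15). $\square$

## 5 Examples

Let all epochs have the same $\nu$ and $t$. Then $\Theta>1$ is equivalent to
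$$(K-1)\,h>1 .$$

**A criterion from the variance alone.** Let $\nu$ have mean $1$ and variance $\beta>0$. Under $\pi$, each coordinate has variance $\beta+1/t$, and their covariance is $\beta$. Bessel's inequality gives $h\ge(\beta t/(1+\beta t))^2$. For $K\ge3$, theorem 1.3 therefore applies whenever
$$t>\frac1{\beta(\sqrt{K-1}-1)} .\tag{16}$$
So each epoch may contain far fewer samples than there are dimensions.

**Accuracy for many epochs.** Fix $\nu$, $t$ and intervals with $\bar h>0$. Then $s_0=1/((K-1)\bar h)$, and $z=2s_0$ is allowed for large $K$. In (8) we get $w_k=O(K^{-2})$ and $\psi(z^2)=O(K^{-1})$, so $S=O(1/K)$. In the limit $n\to\infty$, all principal angles between $\hat{\mathcal P}_0$ and $\mathcal P_0$ are thus $O(K^{-1/2})$.

**Two epochs.** As $t\to\infty$, the law $\pi$ converges to the diagonal coupling of $\nu$. The $\chi^2$-divergence of this coupling from $\nu\otimes\nu$ is $|\operatorname{supp}\nu|-1$. By lower semicontinuity, two epochs of sufficiently large linear length are enough whenever $\nu$ has at least three support points.

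**Intermittent sources.** Let $\nu=(1-\alpha)\delta_0+\alpha\delta_1$ with $0<\alpha<1$. In each epoch, every source is then active in a random fraction $\alpha$ of its directions. The space $L^2(\nu)$ is two-dimensional, so (5) gives $h=\lambda^2$, where
$$\lambda=\frac{\operatorname{Var}(e)}{\alpha(1-\alpha)}$$
and $e$ is the $L^2(\tau)$ projection of $\Lambda$ onto the functions of $C$.

Suppose that $t<\alpha$. The range of $C$ has relative dimension $t$ and lies in the range of $\Lambda$. So $e$ equals $1$ on this range and $(\alpha-t)/(1-t)$ on the kernel, which gives
$$\lambda=\frac{t(1-\alpha)}{\alpha(1-t)} .$$
For $t\ge\alpha$ we have $\lambda=1$. For $K\ge3$, the exact spectral threshold is therefore
$$t_*=\frac{\alpha}{\alpha+(1-\alpha)\sqrt{K-1}} .$$
With $\alpha=\frac12$ and $K=5$ this is $n/3$ samples per epoch, whereas the variance criterion (16) asks for $n$.

## 6 Conclusion

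Earlier guarantees for JBD with unknown blocks required the estimation error to be small. In the epoch model, with arbitrary bounded source spectra and a linear number of samples, the single quantity $\Theta=\sum_kh_k/(1+h_k)$ decides what spectral methods can do. For $\Theta>1$, the overlap Hessian counts the independent subspaces exactly and estimates their projections with an explicit correlation, using a computed cutoff. For $\Theta<1$, no spectral method has an informative outlier.

Several questions remain open. We have not treated $\Theta=1$, nor consistent estimation of the block sizes for fixed $K$. Theorem 1.6 leaves room for non-spectral estimators below the threshold. Finally, the mixing was assumed orthogonal. Whitening from a linear number of samples introduces an error of constant order, so a general mixing matrix may have a different threshold.
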